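# COUNTING THE SCALES IN LAPLACIAN EIGENVECTOR CASCADING

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector cascading follows the low eigenvectors of a random walk graph Laplacian as the kernel radius changes. We ask how many radii must be visited. Consider $n$ points of equal mass in any metric space, a cone-class kernel, and all radii above one at which the degrees are bounded below by a constant. We prove that the first $m$ eigenvalues, truncated at $1/2$, have total variation $O(\sqrt{mn})$. Moreover, the radii split into $O(\sqrt{mn}/\gamma^2)$ intervals, in each of which the Laplacian changes by at most $\gamma$ on the corresponding low eigenvectors. Neither bound involves the dimension or the spread of the data. For the kernel $\max(1-u,0)$, high-dimensional Euclidean examples attain the first bound. They attain the second for $\gamma\le 1/200$ whenever it is at most $n$. For $\max(1-u,0)^p$ with $p\ge1$, the worst-case variation has order $m^{p/(p+1)}n^{1/(p+1)}$, while for unweighted Rips graphs it has order $n$.

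**Keywords** Cover tower · Multiscale graphs · Laplacian eigenvectors · Spectral persistence · Lower bounds.

## 1 Introduction

A multiscale summary of data is practical only if few scales need to be examined. For 0-dimensional persistent homology this is automatic, since the components of $n$ points merge at most $n-1$ times. Low Laplacian eigenvectors describe weakly connected components, which are less orderly. As the radius grows, such a component may be absorbed by its surroundings, but a new one may also condense. In this work we bound how often this can happen, and we construct datasets where it happens as often as possible.

### 1.1 Prior Work

Mike and Perea [11] introduced eigenvector cascading, which passes eigenvectors down a tower of covers and projects them onto the clustered eigenspaces of each finer graph. Their Theorem 1 bounds the entries of the difference between Laplacians at radii $r_1<r_0$ by a multiple of $(r_0-r_1)/r_0$, plus a term for graph collapse. Their Remark 4 observes that improving the first term costs taller towers. Their Corollary 1 would imply that the number of levels per doubling of the radius can be independent of $n$. However, that step uses an entrywise bound where an operator norm is needed, and the corollary fails as stated (Ex. 2). The direct operator norm estimate loses a factor of $n$, and so asks for order $n$ levels per doubling.

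Other spectral stability theorems assume regular geometry. Burago, Ivanov and Kurylev [3] treat metric-measure perturbations under conditions on the measures of balls. Divol [7] treats sampling at a fixed radius under doubling and Poincaré conditions. Stability of up persistent Laplacians rests on monotonicity of eigenvalues [10], which can fail for full persistent Laplacians [12].

Monotonicity also fails for normalized graph Laplacians. Eldan, Rácz and Schramm [8] show that adding one edge to a random graph often lowers the spectral gap. They trace the decrease to the product of the eigenvector's values at the ends of the edge, and we estimate the same effect accumulated over all scales. For growing unnormalized matrices, determinant potentials bound the accumulated relative change by a quantity nearly linear in the matrix size [5]. We know of no earlier sublinear bound for arbitrary metric spaces.

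### 1.2 Our Contribution

We study two quantities, defined in Section 2. The *variation* $\mathrm{Var}_m$ is the total distance traveled by the first $m$ eigenvalues while they are below $1/2$. The *height* $H_{m,\gamma}$ is the least number of intervals covering all scales such that cascading within any one interval has error at most $\gamma$. Throughout, the $n$ points have equal mass, no vertices are collapsed, and the degrees at the finest scale are at least a constant $\kappa$.

Our upper bound (Thm. 1) holds for every metric space and every cone-class kernel, and it improves when the kernel vanishes to higher order. One family of Euclidean datasets gives the lower bounds (Thms. 2 and 3). Table 1 lists the cases where the bounds meet.

| kernel | worst-case $\mathrm{Var}_m$ | worst-case $H_{m,\gamma}$ |
|---|---|---|
| $\max(1-u,0)$, as used in [11] | $\sqrt{mn}$ | $\sqrt{mn}/\gamma^2$, if this is at most $n$ |
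| $\max(1-u,0)^p$, $p\ge1$ | $m^{\frac p{p+1}}n^{\frac1{p+1}}$ | $m^{\frac p{p+1}}n^{\frac1{p+1}}/\gamma^2$, if this is at most $n^{1/p}$ |
| Rips graph ($p=0$) | $n$ | not treated |

*Table 1: Orders of growth, up to constants depending on $p$, for $n$ large, $2\le m\le n$, $\gamma\le1/200$ and $\kappa=50^{-p}$.*

In particular, for the kernel of [11], the spectral gap can rise from $1/4$ to $1/2$ on the order of $\sqrt n$ times, and no more. Thus the trade-off between stability and tower height is real, but for $m\ll n$ and fixed accuracy it is sublinear in the size of the data.

The upper bound comes from an asymmetry. A low eigenvalue can rise abruptly, but it can fall only when a set of vertices gains internal weight. For a Lipschitz kernel, doing this quickly takes many vertices, and it depletes the sum of their reciprocal degrees. Eigenvector motion is then charged to eigenvalue motion, and the 0-dimensional barcode lets us sum over all scales.

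## 2 Multiscale Graphs and Their Regimes

### 2.1 Kernel Graphs

We first recall the graphs of [11].

**Definition 2.1.** A *cone-class base function* is a nonincreasing Lipschitz function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ which is positive exactly on $[0,1)$. It has *order* $p\ge1$ if $K^{1/p}$ is Lipschitz. In that case we put $\Lambda=p\,\mathrm{Lip}(K^{1/p})\ge1$.

Thus $|K'|\le\Lambda K^{1-1/p}\le\Lambda$ almost everywhere. Every base function has order 1, and $K_p(u)=\max(1-u,0)^p$ has order $p$. We also write $K_0=\mathbf 1_{[0,1)}$ for the Rips kernel, which is not cone-class.

**Definition 2.2.** For an $n$-point metric space $(X,d)$ and $r>0$, let $W_r(x,y)=K(d(x,y)/r)$ for $x\ne y$, and let $W_r(x,x)=0$. Let $D_r$ be the diagonal matrix of degrees $D_r(x)=\sum_yW_r(x,y)$. The random walk operator and Laplacian are $M_r=D_r^{-1}W_r$ and $L_r=I-M_r$.

This is the debiased Laplacian of [11] for equal masses. We consider all $r\ge R_0$, assuming for some $\kappa\in(0,1]$ that
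$$D_{R_0}(x)\ge\kappa\qquad\text{for all }x\in X.\tag{1}$$
In the setting of [11] one may take $\kappa=K(R/R_0)$, where $R$ is the largest nearest neighbor distance.

The operator $L_r$ is self-adjoint for the norm $\|f\|_r^2=f^TD_rf$, and
$$\langle f,L_rf\rangle_r=f^T(D_r-W_r)f=\sum_{\{x,y\}}W_r(x,y)(f(x)-f(y))^2 .$$
Its eigenvalues are $0=\lambda_1(r)\le\dots\le\lambda_n(r)\le2$. We write $\mu_j=1-\lambda_j$ and $\bar\lambda_j=\min(\lambda_j,1/2)$. For $s<t$ we have $\|f\|_s\le\|f\|_t$ and $\ker L_t\subset\ker L_s$.

### 2.2 Stable Steps and Tower Height

Fix $m\le n$. Let $V_r$ be the span of those among the first $m$ orthonormal eigenvectors of $L_r$ whose eigenvalues are at most $1/2$. If ties make $V_r$ ambiguous, conditions on $V_r$ are required for every choice.

**Definition 2.3.** The *variation* $\mathrm{Var}_m(X)$ is the sum of the total variations of $\bar\lambda_1,\dots,\bar\lambda_m$ on $[R_0,\infty)$.

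**Definition 2.4.** Let $0<\gamma\le1$. A pair of scales $s<t$ is *$(m,\gamma)$-stable* if the following hold.

- **(S1)** $\sum_{j\le m}|\bar\lambda_j(s)-\bar\lambda_j(t)|\le\gamma$.
- **(S2)** $\|(L_s-L_t)f\|_s\le\gamma\|f\|_s$ for all $f\in V_t$.
- **(S3)** Let $\Omega$ be a compact interval, let $\delta>0$, and let $P$ be the spectral projector of $L_s$ for the open $\delta$-neighborhood of $\Omega$. If $f\in V_t$ is a combination of eigenvectors of $L_t$ with eigenvalues in $\Omega$, then $\|f-Pf\|_s\le(2\gamma/\delta)\|f\|_s$.

A *regime* is an interval in which every pair is stable. The *height* $H_{m,\gamma}(X)$ is the least number of regimes covering $[R_0,\infty)$.

Condition (S2) is Theorem 1 of [11] in operator norm, restricted to the vectors being cascaded. Condition (S3) controls the projection in the second cascade algorithm of [11]. Placing levels at the endpoints of closed regimes gives a tower whose steps are all stable. We ask for stability throughout each interval so that the tower cannot step over a feature entirely.

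## 3 Spectral Stability Across All Scales

Write $\|A\|_{(k)}$ for the Ky Fan norm, the sum of the $k$ largest singular values of $A$. It does not increase when $A$ is multiplied by contractions, and it is at most both $k\|A\|$ and $\sqrt k\,\|A\|_{HS}$. We use the min-max principle and the Lidskii–Mirsky inequality [1]: the $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the trace norm of their difference. Finally, set
$$\psi(m,n)=m^{p/(p+1)}\,n^{1/(p+1)} .$$

### 3.1 Comparing Two Scales

A subspace which nearly maximizes the trace is nearly invariant, even without a spectral gap. For a single vector this follows from the variance bound of Bhatia and Davis [2].

**Lemma 3.1.** *Let $A$ be self-adjoint with eigenvalues $1\ge\mu_1\ge\dots\ge\mu_n\ge-1$. Let $\Pi$ be an orthogonal projector of rank $l\ge1$, and put $\Delta=\mu_1+\dots+\mu_l-\operatorname{tr}(\Pi A)$. Then $\Delta\ge0$ and $\|(I-\Pi)A\Pi\|\le\sqrt{2\Delta}$.*

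*Proof.* Split $A-\mu_lI=A_+-A_-$ into positive and negative parts, and write $\Pi^\perp=I-\Pi$. Then
$$\Delta=\operatorname{tr}A_+-\operatorname{tr}\big(\Pi(A_+-A_-)\big)=\operatorname{tr}(\Pi^\perp A_+)+\operatorname{tr}(\Pi A_-)\ge0 .$$
Since $A_\pm^2\preceq\|A_\pm\|A_\pm$,
$$\|\Pi^\perp A\Pi\|\le\|\Pi^\perp A_+\|_{HS}+\|A_-\Pi\|_{HS}\le\sqrt{\|A_+\|\operatorname{tr}(\Pi^\perp A_+)}+\sqrt{\|A_-\|\operatorname{tr}(\Pi A_-)} .$$
Cauchy–Schwarz and $\|A_+\|+\|A_-\|\le2$ finish the proof. □

The next lemma allows individual degrees to change by any factor.

**Lemma 3.2.** *Let $s<t$ and suppose that*
$$\big\|D_t^{-1/2}(W_t-W_s)D_t^{-1/2}\big\|_{(m)}\le b\le\tfrac14 .$$
*Put $\Phi(r)=\sum_{j\le m}\bar\lambda_j(r)$ and $e=\Phi(t)-\Phi(s)+2b$. Then $e\ge b$ and $\sum_{j\le m}|\bar\lambda_j(s)-\bar\lambda_j(t)|\le e$. If $e\le\gamma^2/16$, the pair is $(m,\gamma)$-stable.*

*Proof.* Let the columns of $F$ be the $l$ eigenvectors spanning $V_t$. Thus $F^TD_tF=I$ and $M_tF=F\Theta$, with $\Theta$ diagonal and $\frac12I\preceq\Theta\preceq I$. Put
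$$E=F^T(W_t-W_s)F,\qquad S=F^TW_sF=\Theta-E,\qquad G=F^TD_sF .$$
As $D_t^{1/2}F$ is an isometry and $l\le m$, the trace norm of $E$ is at most $b$. Hence
$$\tfrac14I\preceq S\preceq G\preceq I.\tag{2}$$
Let $\Pi$ be the $D_s$-orthogonal projector onto $V_t$, so that $\Pi M_sF=FG^{-1}S$.

*Eigenvalues.* By (2), $c^TSc/c^TGc\ge c^TSc/c^Tc$ for $c\neq0$. By min-max, $\mu_j(s)$ is therefore at least the $j$th largest eigenvalue of $S$, for $j\le l$. Lidskii–Mirsky gives $\sum_{j\le l}(\lambda_j(s)-\lambda_j(t))_+\le b$. For $l<j\le m$ we have $\bar\lambda_j(t)=\frac12\ge\bar\lambda_j(s)$. Thus
$$\sum_{j\le m}\big(\bar\lambda_j(s)-\bar\lambda_j(t)\big)_+\le b .$$
This gives $e\ge b$. The identity $|z|=-z+2z_+$ gives the second claim, and with it (S1).

*Operators.* By (2),
$$\operatorname{tr}(\Pi M_s)=\operatorname{tr}S+\operatorname{tr}\big((G^{-1}-I)S\big)\ge\operatorname{tr}\Theta-b+\tfrac14\operatorname{tr}(G^{-1}-I).$$
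Also $\sum_{j\le l}(\mu_j(s)-\mu_j(t))\le\sum_{j\le l}(\bar\lambda_j(t)-\bar\lambda_j(s))\le\Phi(t)-\Phi(s)$. So the quantity $\Delta$ of Lemma 3.1, for $A=M_s$, satisfies
$$\Delta+\tfrac14\operatorname{tr}(G^{-1}-I)\le e-b .$$
Both terms on the left are nonnegative. It follows that $G^{-1}S-\Theta=(G^{-1}-I)\Theta-G^{-1}E$ has norm at most $4(e-b)+4b=4e$. For $f=Fc$, (2) gives $\|f\|_s\le\|f\|_t=|c|\le2\|f\|_s$, and
$$(M_s-M_t)f=(I-\Pi)M_sf+F(G^{-1}S-\Theta)c .$$
Therefore $\|(L_s-L_t)f\|_s\le(\sqrt{2e}+8e)\|f\|_s$. This is at most $\gamma\|f\|_s$ when $e\le\gamma^2/16$, proving (S2).

*Projectors.* We follow Davis and Kahan [6]. Write $\Omega=[z-\rho,z+\rho]$, and let $V\subset V_t$ be the span of the eigenvectors with eigenvalues in $\Omega$. View $Z=(I-P)|_V$ as a map from the norm $\|\cdot\|_t$ to the norm $\|\cdot\|_s$. On $V$,
$$(L_s-z)Z=Z(L_t-z)+(I-P)(L_s-L_t).$$
Hence $(\rho+\delta)\|Z\|\le\rho\|Z\|+\gamma$. Now (S3) follows from $\|f\|_t\le2\|f\|_s$. □

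### 3.2 Doubling the Radius

We next bound the sum of the numbers $b$ over an *octave* $[r,2r]$. If $A$ is symmetric with nonnegative entries and row sums $a(x)$, the inequality of arithmetic and geometric means gives
$$\sum_{x,y}\frac{A(x,y)}{D_\rho(x)D_\rho(y)}\le\sum_x\frac{a(x)}{D_\rho(x)^2}.\tag{3}$$
Let $\nu=\sum_x1/D_r(x)$, and note that $\nu>1$ because all degrees are below $n$. Weights are at most 1, so (3) yields $\operatorname{tr}M_\rho^2\le\nu$ for $\rho\ge r$. In particular,
$$\#\{j:\lambda_j(\rho)\le\tfrac12\}\le4\nu\qquad(\rho\ge r).\tag{4}$$
The weights are Lipschitz in $\rho\ge r$, and a dot denotes their derivative, defined almost everywhere.

**Lemma 3.3.** *Let $K$ have order $p$ and let $1\le k\le n$. Define*
$$B_\rho=D_\rho^{-1/2}\dot W_\rho D_\rho^{-1/2},\qquad b(s,t)=\int_s^t\|B_\rho\|_{(k)}\,d\rho .$$
*Then $\|D_t^{-1/2}(W_t-W_s)D_t^{-1/2}\|_{(k)}\le b(s,t)$, and $b(r,2r)\le2\Lambda\,\psi(k,\nu)$.*

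*Proof.* The first claim holds because $D_t^{-1/2}D_\rho^{1/2}$ is a contraction for $\rho\le t$.

For the second, each weight $w=K(d/\rho)$ satisfies $0\le\dot w\le\Lambda w^{1-1/p}/r$, since $\dot w=0$ when $d>\rho$. Put $\tau=(k/\nu)^{1/(p+1)}$. Split $B_\rho=B'_\rho+B''_\rho$, where $B'_\rho$ keeps the entries with $w>\tau^p$.

For these entries $\dot w\le\Lambda w/(\tau r)$. So $B'_\rho$ is nonnegative and entrywise at most $\Lambda/(\tau r)$ times $D_\rho^{-1/2}W_\rho D_\rho^{-1/2}$, a matrix of norm 1. Thus
$$\int_r^{2r}\|B'_\rho\|_{(k)}\,d\rho\le\Lambda k/\tau .$$
For the other entries $\dot w\le\Lambda\tau^{p-1}/r$. Applying (3) to $\dot W_\rho$,
$$\int_r^{2r}\|B''_\rho\|_{HS}^2\,d\rho\le\frac{\Lambda\tau^{p-1}}r\sum_x\int_r^{2r}\frac{\dot D_\rho(x)}{D_\rho(x)^2}\,d\rho\le\frac{\Lambda\tau^{p-1}\nu}r .$$
By Cauchy–Schwarz, $\int_r^{2r}\|B''_\rho\|_{(k)}\,d\rho\le\sqrt{\Lambda k\nu\tau^{p-1}}=\sqrt\Lambda\,k/\tau$. Finally, $k/\tau=\psi(k,\nu)$. □

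**Proposition 3.4.** *Let $K$ have order $p$, and put $k=\min(m,\lfloor4\nu\rfloor)$. On $[r,2r]$, the variations of $\bar\lambda_1,\dots,\bar\lambda_m$ sum to at most $5\Lambda\psi(k,\nu)$. This octave is covered by at most $81\Lambda\psi(k,\nu)/\gamma^2$ regimes.*

*Proof.* By (4) we may replace $m$ by $k$. The function $e(s,t)=\Phi(t)-\Phi(s)+2b(s,t)$ is continuous and additive over adjacent intervals. Subdivide until every piece has $b\le1/4$ and apply Lemma 3.2. This shows that $e(s,t)\ge b(s,t)$ always, and that $e(s,t)$ bounds the variation on $[s,t]$.

Since $k\le4\nu$, we have $k\le2\psi(k,\nu)$. Lemma 3.3 then gives
$$e(r,2r)\le k/2+4\Lambda\psi(k,\nu)\le5\Lambda\psi(k,\nu).$$
Cut the octave into at most $1+16e(r,2r)/\gamma^2$ closed intervals with $e\le\gamma^2/16$. Every pair within one of them has $b\le e\le\gamma^2/16$, and so is stable by Lemma 3.2. The stated count follows since $\psi(k,\nu)\ge1$. □

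### 3.3 Summing Octaves via Persistent Homology

A dataset may span arbitrarily many octaves, so we need to locate those which matter. Let $\ell_1\ge\dots\ge\ell_{n-1}$ be the edge lengths of a minimum spanning tree of $X$. These are the finite death times of 0-dimensional persistent homology. The tree edges shorter than $\rho$ span the components of the graph at scale $\rho$. Define
$$\beta(r)=\frac1r\sum_{\ell_i<2r}\ell_i .$$
Given $r\ge R_0$, call a component of the graph at scale $2r$ *small* if its tree has total length less than $r/(2\Lambda)$, and *large* otherwise.

**Lemma 3.5.** *At every scale in $[r,2r]$, a small component is a complete graph whose nonzero Laplacian eigenvalues exceed $1/2$. The union $Y$ of the large components satisfies*
$$\sum_{x\in Y}\frac1{D_r(x)}\le\frac{24\Lambda}\kappa\,\beta(r).$$

*Proof.* Consider a small component with $j$ points, where $j\ge2$ by (1). All its weights exceed $1/2$. Let $\bar f$ be the unweighted mean of $f$. Then
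$$f^T(D_\rho-W_\rho)f\ge\frac j2\sum_x(f(x)-\bar f)^2,\qquad \min_c\|f-c\|_\rho^2\le(j-1)\sum_x(f(x)-\bar f)^2 .$$
So the second eigenvalue is at least $j/(2j-2)>1/2$.

Now consider a large component whose tree has length $\ell$. Walk around the tree, using each edge twice, and cut the walk into arcs of length at most $r/(2\Lambda)$. This partitions the points into at most $\lceil4\Lambda\ell/r\rceil\le6\Lambda\ell/r$ cells, within which all weights at scale $r$ are at least $1/2$. In a cell of $j$ points every degree is at least $\max(\kappa,(j-1)/2)\ge\kappa j/4$. Each cell thus contributes at most $4/\kappa$ to the sum. □

Combining Prop. 3.4 with Lemma 3.5 yields our upper bound.

**Theorem 1.** *Let $K$ be a cone-class base function of order $p\ge1$, and let $X$ be an $n$-point metric space satisfying (1). For $2\le m\le n$ and $0<\gamma\le1$,*
$$\mathrm{Var}_m(X)\le C\,\psi(m,n),\qquad H_{m,\gamma}(X)\le C\,\psi(m,n)/\gamma^2,$$
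*where $C$ depends only on $p$, $\Lambda$ and $\kappa$. In particular, these bounds hold with $\psi(m,n)=\sqrt{mn}$ for every cone-class kernel.*

*Proof.* Let $r_0=\max(R_0,\ell_{m-1})$. At scales up to $\ell_{m-1}$ the graph has at least $m$ components. There the first $m$ eigenvalues vanish, and $V_t\subset\ker L_t\subset\ker L_s$ for $s<t$. So $[R_0,r_0]$ is one regime and contributes no variation. For $t>r_0$ there are fewer than $m$ components, so that $V_t\supset\ker L_t$.

Put $r_a=2^ar_0$ for $a\ge0$. Call the octave $[r_a,2r_a]$ *active* if it has a large component. Along a run of inactive octaves, Lemma 3.5 shows that the components are constant and that no eigenvalue lies in $(0,1/2]$. Each maximal run is therefore one regime with no variation. The number of such runs is at most one more than the number of active octaves.

On an active octave, $L_\rho$ is block diagonal with respect to $Y$ and the $z<m$ small components. Each small component contributes a zero eigenvalue with a fixed eigenvector, and nothing else in $[0,1/2]$. These blocks affect neither the variation nor (S1)–(S3). So it suffices to apply Prop. 3.4 to $Y$, with $\min(m-z,|Y|)$ eigenvectors. By Lemma 3.5, the octave has variation at most $Cg(\beta(r_a))$ and needs at most $Cg(\beta(r_a))/\gamma^2$ regimes, where
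$$g(\beta)=\min\{\psi(m,\beta),\beta\}.$$

It remains to sum. Write $\beta=\beta'+\beta''$, where $\beta''$ collects the terms with $i<m$. The other tree edges have length at most $r_0$, so $\beta'(r_a)\le n2^{-a}$. Each long edge contributes a geometric series with first term below 2, so $\sum_a\beta''(r_a)\le4m$. The function $g$ is concave and vanishes at 0, hence subadditive. Therefore
$$\sum_{a\ge0}g(\beta(r_a))\le\sum_{a\ge0}\psi(m,n2^{-a})+4m\le C\psi(m,n).\qquad\square$$

**Remark 1.** The proof also limits oscillations of very small eigenvalues. In Lemma 3.2, suppose $\lambda=\lambda_j(t)\le1/2$, and let $f$ be a $\|\cdot\|_t$-unit vector in the span of the first $j$ eigenvectors. Then $f^T(D_s-W_s)f\le\lambda$ and $f^TW_sf\ge1-\lambda-b$. Min-max gives $\bar\lambda_j(t)\ge(1-b)\bar\lambda_j(s)$, which is trivial when $\lambda_j(t)>1/2$. The numbers $b$ sum to $O(\psi(m,n))$ over the active octaves. Taking $m=2$, the truncated spectral gap can be halved on only $O(n^{1/(p+1)})$ disjoint intervals, however small it is.

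### 3.4 Arbitrary Filtrations

Without any regularity of the kernel, a linear bound survives. Here we differentiate eigenpairs along a path of weights, as in [4].

**Proposition 3.6.** *Let $(W_r)_{r\ge R_0}$ be any entrywise nondecreasing family of symmetric $n\times n$ matrices with entries in $[0,1]$, satisfying (1). Then $\mathrm{Var}_n\le12n/\kappa$.*

*Proof.* Fix finitely many scales and interpolate linearly between their weight matrices. By Rellich's theorem [9], a real analytic family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors. So on each segment $M$ has analytic eigenpairs $(\mu_j,v_j)$ with $v_j^TDv_j=1$, and
$$|\dot\mu_j|=|v_j^T(\dot W-\mu_j\dot D)v_j|\le2v_j^T\dot Dv_j .$$
Since $\sum_j\mu_j^2v_j(x)^2=M^2(x,x)/D(x)$,
$$\sum_{\mu_j\ge1/2}|\dot\mu_j|\le8\sum_x\frac{\dot D(x)}{D(x)}M^2(x,x)=8\sum_{x,y}\frac{W(x,y)\dot W(x,y)}{D(x)D(y)}-4\,\frac{d}{dr}\operatorname{tr}M^2 .$$
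By (3), the last sum has integral at most $n/\kappa$, and $0\le\operatorname{tr}M^2\le n/\kappa$. Integrating gives the claim. □

## 4 Extremal Examples

### 4.1 Clusters Which Condense and Are Absorbed

Our dataset consists of a large core and many clusters, all attached to one hub. The clusters take turns condensing into weakly connected components. Each is then absorbed into the core, beginning with a few small batches.

**Example 1.** Fix $p\ge0$, and use $K=K_p$, $R_0=1$ and $\kappa=50^{-p}$. Choose $Q\ge6$, depending only on $p$, with
$$\Big(\frac{Q+1}{Q-3}\Big)^p\Big(1+\frac1Q\Big)^p\le1.1 .$$
Let $T,k,J$ be positive integers with $J\le T^p$. For $1\le a\le T$, define
$$\tau=\frac1{30QT},\qquad\eta=\frac\tau{kJ},\qquad u_a=1+2Qa\tau,\qquad u_a'=u_a+Q\tau .$$
The scales $u'_a$ and the *windows* $I_a=[u_a,u_a+\tau]$ lie in $[1,1.1]$. Let $q$ be a multiple of $10^4J$ between $10^4(66T)^p$ and $2\cdot10^4(66T)^p$.

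Each of $T$ rounds has $k$ clusters of $q$ points. In every cluster choose $J$ disjoint *batches* of $q/(10^4J)$ points, and number the batches of each round $0,\dots,kJ-1$. For a point $x$ of round $a$, put $\sigma_x=u_a+i\eta$ if $x$ lies in batch $i$. Put $\sigma_x=u_a+\tau$ if it lies in no batch.

Take orthonormal vectors $\mathbf e_c,\mathbf e_A,\mathbf e_x$, indexed by core points, clusters and cluster points. The dataset $X$ consists of:

- the hub $o=0$;
- $N=n-1-Tkq$ core points $\frac12\mathbf e_c$;
- for each $x$ in a cluster $A$ of round $a$, the point $\alpha_a\mathbf e_A+\xi_x\mathbf e_x$, where
$$\alpha_a^2=u_a^2-\tfrac14-\tfrac12(u_a-Q\tau)^2>0,\qquad\xi_x^2=\sigma_x^2-u_a^2+\tfrac12(u_a-Q\tau)^2>0 .$$

We assume $n\ge C_0kT^{p+1}$. If $C_0=C_0(p)\ge1$ is large enough, this ensures $N\ge n/2$ and
$$\kappa(N-1)\ge10^5\,3^p\,Tkq .\tag{5}$$
We also take $C_0$ so large that
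$$n\ge C_0(TkJ)^p\quad\text{implies}\quad N(\eta/2)^p\ge10^6\,3^p .\tag{6}$$

**Lemma 4.1.** *At scales $r\in[1,1.1]$, the dataset of Ex. 1 has the following properties.*

1. *Every point is joined to the hub with weight at least $\kappa$, so (1) holds. All weights inside the core are equal. The hub and the core points have degree at least $\kappa(N-1)$.*
2. *Distinct clusters are not joined, and a cluster point $x$ is at distance $\sigma_x$ from every core point.*
3. *If $r\le u_a'$, clusters of rounds after $a$ have no edges except those to the hub.*
4. *If $r\in I_a$, the weights inside clusters of round $a$ lie in $[\omega,1.1\omega]$, where $\omega$ depends only on the round and $10^4\le q\omega\le2\cdot10^4\,3^p$.*
5. *If $r\ge u_a'$, a point of round $a$ has at most a fraction $10^{-5}$ of its degree inside its cluster.*

*Proof.* A cluster point has $|x|^2=\sigma_x^2-\frac14\in[0.75,0.96]$. So it lies within $0.98$ of the hub, at distance $\sigma_x$ from the core, and at distance at least $\sqrt{1.5}>1.1$ from other clusters. Core points are at distance $1/2$ from the hub and $1/\sqrt2$ from each other. This gives the first two claims.

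For distinct $x,y$ in one cluster of round $a$, we have $d(x,y)^2=\xi_x^2+\xi_y^2$. This exceeds $(u_a-Q\tau)^2\ge1$ by at most $4.4\tau$, so
$$u_a-Q\tau\le d(x,y)\le u_a-(Q-3)\tau .$$
The third claim follows because $u_{a+1}-Q\tau=u_a'$.

For the fourth, take $\omega=((Q-3)\tau/(u_a+\tau))^p$. The weights lie between $\omega$ and $((Q+1)\tau/u_a)^p\le1.1\omega$, and $(66T)^{-p}\le\omega\le(30T)^{-p}$.

Finally, if $r\ge u'_a$ then $r-\sigma_x\ge(Q-1)\tau$. Hence $r-d(x,y)\le r-\sigma_x+(Q+1)\tau\le3(r-\sigma_x)$. The fraction in the last claim is thus at most $3^pq/N\le10^{-5}$. □

### 4.2 Oscillating Eigenvalues

**Lemma 4.2.** *For every round $a$,*
$$\lambda_{k+1}(u_a)\le10^{-3},\qquad\lambda_{k+2}(r)\ge\tfrac34\ \text{ for }r\in I_a,\qquad\lambda_2(u_a')\ge\tfrac34 .$$

*Proof.* By (5), at most a fraction $10^{-4}$ of the degree of a core point leaves the core. Likewise, at most that fraction of the hub's degree goes to clusters.

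At scale $u_a$, no edge joins two of the $k+1$ sets given by the core and the clusters of round $a$. Their indicator functions have Rayleigh quotients at most $10^{-4}$ for the core and $1/((q-1)\omega)$ for a cluster. Both quadratic forms are diagonal in these indicators, so min-max gives the first bound.

Now let $r\in I_a$. Let $f$ have sum zero on the core and on each cluster of round $a$. We bound the contribution of each type of edge to $f^TW_rf$.

- Edges inside the core have equal weights, so they contribute at most 0.
- Inside a cluster $A$ of round $a$, the constant part $\omega$ of the weights contributes at most 0. The remainder has row sums at most $0.1(q-1)\omega$, so it contributes at most $0.1\|f\mathbf 1_A\|_r^2$.
- Edges inside earlier clusters contribute at most $10^{-5}\|f\|_r^2$, and later clusters have none.
- By Cauchy–Schwarz, the edges leaving the core contribute at most
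$$2\sqrt{10^{-4}}\,\|f\mathbf 1_{\rm core}\|_r\,\|f\mathbf 1_{X\setminus\rm core}\|_r\le0.01\|f\|_r^2 .$$
The same bound holds for the edges between the hub and the clusters.

Thus $f^TW_rf\le\frac14\|f\|_r^2$ on a subspace of codimension $k+1$, which gives the second bound. At scale $u_a'$, the clusters of round $a$ are handled as earlier clusters. Only the constraint on the core is then needed, which gives the third bound. □

**Theorem 2.** *Let $p\ge0$ and $K=K_p$. There is $c=c(p)>0$ such that, for all $n\ge C_0$ and $2\le m\le n$, some $n$-point Euclidean set satisfying (1) with $\kappa=50^{-p}$ has*
$$\mathrm{Var}_m(X)\ge c\,\psi(m,n).$$

*Proof.* Put $n'=n/C_0$. In Ex. 1 take $k=\min(m-1,\lfloor n'\rfloor)$, $T=\lfloor(n'/k)^{1/(p+1)}\rfloor$ and $J=1$. By Lemma 4.2, each of $\bar\lambda_2,\dots,\bar\lambda_{k+1}$ rises by more than $0.49$ in each round. Finally, $kT\ge\frac12\psi(k,n')$ and $k\ge m/(2C_0)$. □

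This matches Thm. 1 for $p\ge1$ and Prop. 3.6 for $p=0$.

### 4.3 Unstable Cascade Steps

Each absorbed batch forces a further level of the tower. We show this using only condition (S2).

**Lemma 4.3.** *In Ex. 1, suppose also that $n\ge C_0(TkJ)^p$, $m\ge k+1$ and $\gamma\le1/(200\sqrt J)$. Then $H_{m,\gamma}(X)\ge TkJ$.*

*Proof.* Let $s=u_a+i\eta$ and $t=s+\eta$, where $0\le i<kJ$. We show that this pair violates (S2). It follows that no regime contains two of the $TkJ$ scales $s$.

Let $A$ be the cluster containing batch $i$ of round $a$, and let $U\subset A$ consist of the points in no batch. Then $|U|=(1-10^{-4})q$, and $U$ is not joined to the core at scale $t$. Hence
$$\|\mathbf 1_U\|_t^2\le1.2\,q^2\omega,\qquad\langle\mathbf 1_U,L_t\mathbf 1_U\rangle_t\le q\,(1.1\cdot10^{-4}q\omega+1)\le2.1\cdot10^{-4}q^2\omega .$$
By Lemma 4.2, $V_t$ is the whole spectral subspace of $L_t$ for $[0,1/2]$. Let $f$ be the $D_t$-orthogonal projection of $\mathbf 1_U$ onto $V_t$, and put $g=\mathbf 1_U-f$. Then
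$$\|g\|_t^2\le2\langle\mathbf 1_U,L_t\mathbf 1_U\rangle_t\le5\cdot10^{-4}q^2\omega .$$

Fix $x$ in the batch and $\rho\in\{s,t\}$. For every $y$ we have $M_\rho(x,y)/D_t(y)\le2/(q^2\omega)$. Indeed, for $y\in A$ this ratio is at most $1.1\omega/((q-1)\omega)^2$. For the hub or a core point it is at most $1/(\kappa(N-1))$, and (5) applies. Jensen's inequality now gives
$$|M_\rho g(x)|^2\le\sum_yM_\rho(x,y)g(y)^2\le10^{-3}.$$

At scale $s$ the point $x$ is not joined to the core, so
$$M_s\mathbf 1_U(x)\ge\frac{|U|\omega}{1.1q\omega+1}\ge0.9 .$$
At scale $t$ its degree is at least $N(\eta/2)^p$, so (6) gives $M_t\mathbf 1_U(x)\le0.1$. Therefore $(M_s-M_t)f(x)\ge0.7$. Summing over the batch and using $\|f\|_s\le\|f\|_t\le\|\mathbf 1_U\|_t$,
$$\frac{\|(L_s-L_t)f\|_s^2}{\|f\|_s^2}\ge\frac{0.49\cdot\frac q{10^4J}\cdot(q-1)\omega}{1.2\,q^2\omega}\ge\frac{4\cdot10^{-5}}J>\gamma^2.\qquad\square$$

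**Theorem 3.** *Let $p\ge1$ and $K=K_p$. There is $c=c(p)>0$ such that, for all $n\ge C_0$, $2\le m\le n$ and $0<\gamma\le1/200$, some $n$-point Euclidean set satisfying (1) with $\kappa=50^{-p}$ has*
$$H_{m,\gamma}(X)\ge c\,\min\big\{\psi(m,n)/\gamma^2,\ n^{1/p}\big\}.$$

*Proof.* With $n'=n/C_0$, take
$$k=\min\big(m-1,\lfloor(n')^{1/p^2}\rfloor\big),\qquad T=\lfloor(n'/k)^{1/(p+1)}\rfloor .$$
Then $2^{-p-1}n'\le kT^{p+1}\le n'$ and $\frac12\psi(k,n')\le Tk\le\psi(k,n')\le(n')^{1/p}$. Whichever value $k$ takes, $Tk\ge c'\min\{\psi(m,n),n^{1/p}\}$ for some $c'=c'(p)>0$. Let
$$J=\Big\lfloor\min\Big\{(200\gamma)^{-2},\ \frac{(n')^{1/p}}{Tk},\ T^p\Big\}\Big\rfloor\ge1 .$$
All hypotheses of Ex. 1 and Lemma 4.3 hold, so
$$H_{m,\gamma}(X)\ge TkJ\ge\tfrac12\min\big\{Tk(200\gamma)^{-2},\ (n')^{1/p},\ kT^{p+1}\big\}.$$
Each of the three terms is at least a constant multiple of the claimed minimum. □

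**Remark 2.** These datasets are $\frac12$-separated, and all the events occur at radii in $[1,1.1]$. A graph collapse with the ratio $h/r=1/3$ used in [11] therefore leaves these graphs unchanged, and does not avoid the lower bounds.

**Example 2.** Eigenvectors can change completely between nearby scales whose spectra are clustered in the same way. Take $p=k=J=1$ and $n=\lceil C_0T^2\rceil$ with $T$ large. Put $s=u_1$ and $t=u_2$, so that $(t-s)/t=O(n^{-1/2})$. At both scales, two eigenvalues lie in $[0,10^{-3}]$ and the rest lie in $[3/4,2]$. Let $P_s$ and $P_t$ be the spectral projectors for the two low eigenvalues.

Let $A$ be the cluster of round 2, and put $v_\rho=\sum_{x\in A}W_\rho(x,o)\le q$. Then $v_t/v_s\to1$ as $T\to\infty$. At scale $t$ the only edges leaving $A$ go to the hub, so
$$\|L_t\mathbf 1_A\|_t^2\le\frac{v_t}{(q-1)\omega}+\frac{v_t^2}{D_t(o)}\le1.2\cdot10^{-4}v_t .$$
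Thus $f=P_t\mathbf 1_A$ satisfies $\|\mathbf 1_A-f\|_s\le\frac43\|L_t\mathbf 1_A\|_t\le0.015\sqrt{v_s}$ for large $T$. At scale $s$ the cluster has no internal edges. So $\|\mathbf 1_A\|_s^2=v_s$, and
$$\|P_s\mathbf 1_A\|_s\le2\|M_s\mathbf 1_A\|_s=\frac{2v_s}{\sqrt{D_s(o)}}\le0.007\sqrt{v_s}.$$
Hence $\|P_sf\|_s\le0.03\|f\|_s$, and $(I-P_s)P_t$ has operator norm at least $0.99$ with respect to $\|\cdot\|_s$.

By contrast, apply Corollary 1 of [11] with no collapse, reading its conclusion in this norm. In its notation $\epsilon\le5/8$, $\delta=0.7$ and $\gamma=O(n^{-1/2})$. It would bound the same operator by $(\epsilon+\gamma)/(\epsilon+\delta-\gamma)<1/2$ for large $n$.

## 5 Discussion and Conclusion

We have bounded the change in the low spectrum of a dataset over all scales. For the kernel of [11], with equal masses and degrees bounded below, following $m$ low eigenvectors to a small fixed accuracy takes $\Theta(\sqrt{mn})$ regimes in the worst case. For $m=n$ this agrees in order with the size of the 0-dimensional barcode. For a few eigenvectors it is much smaller, and kernels vanishing to higher order reduce it further.

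Several questions remain. The order of the height is not determined here when $\psi(m,n)/\gamma^2$ is much larger than $n^{1/p}$. For $0<p<1$, Thm. 2 and Prop. 3.6 leave a gap in the variation. Our examples have high dimension, and we have not determined how the height depends on dimension or on unequal masses. Finally, the errors in Def. 2.4 are additive. Remark 1 suggests seeking a version for relative eigenvalue gaps, which would suit the very small eigenvalues of finely sampled manifolds.
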